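\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}

\title{The CR-net Characterization for Multi-type Resource Allocation:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When indivisible items come in several types, it is convenient to allocate one
type at a time. A \emph{conditional rule net} (CR-net) does so, choosing the
local mechanism for each type according to the allocation of the earlier types.
We give a short, self-contained proof of the decomposition theorem of Sikdar,
Guo, Wang, Xia and Cao (2021): under lexicographic preferences with a common
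importance order, a mechanism is strategyproof, non-bossy, and non-bossy of more
important types if and only if it is a CR-net of strategyproof and non-bossy
local mechanisms. The proof merges the three axioms into one inequality and
writes down every local mechanism explicitly, with no induction on the number of
types. Ordinary non-bossiness is used in the original proof but is missing from
the printed statement, which we show to be false without it. We also prove
corrected forms of the two companion characterizations, which involve type-wise
neutrality and Pareto-optimality.
\end{abstract}

\section{Introduction}
Suppose that a college must give each new student a room and a parking space.
Every student cares about the room first, and the space she wants depends on
where she will live. The housing office can assign the rooms, after which the
parking office assigns the spaces. This is a \emph{multi-type resource
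allocation problem} \citep{Moulin95,Mackin16}, solved by a sequence of
\emph{local} mechanisms. Does the college lose any well-behaved mechanisms by
dividing the work in this way?

\citet{Sikdar21} study this question for \emph{$O$-legal lexicographic
preferences}, where all agents compare bundles type by type in the same order
$O$. Their main theorem (Theorem~3 there) says that strategyproofness and
suitable non-bossiness force a mechanism to be a CR-net. Their proof is an
induction on the number of types. With the help of a monotonicity lemma, its four
steps extract a mechanism for the first type, verify the axioms for it, extract
residual mechanisms for the other types, and verify the axioms for those. The
converse is referred to a separate proposition.

Our proof rests on one observation. Taken together, the axioms say exactly this:
\emph{if a misreport changes the allocation, then the agent who misreports gets a
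worse item in the first type where anything changes.} This condition concerns a
single type, so it passes directly between a CR-net and its local mechanisms. It
also produces the CR-net. To find the local mechanism used after a given partial
allocation, let every agent rank her items from that partial allocation first,
and read off how the next type is allocated.

\subsection{Contributions}
All results are for $O$-legal lexicographic preferences, with any number $n$ of
agents, any number $p$ of types, and $n$ items of each type. Numbered theorems
are those of \citet{Sikdar21}, and ours are lettered. Our proofs invoke no
outside result.
\begin{itemize}
\item Theorem~\ref{thm:main} is the decomposition theorem. Strategyproofness,
non-bossiness, and non-bossiness of more important types characterize the CR-nets
of strategyproof and non-bossy local mechanisms.
\item Theorem~\ref{thm:neutral} shows that strategyproofness, non-bossiness and
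type-wise neutrality characterize the sequential compositions of serial
dictatorships. Non-bossiness of more important types need not be assumed.
\item Theorem~\ref{thm:pareto} shows that Pareto-optimality can be added to both
sides of Theorem~\ref{thm:main}.
\end{itemize}

These statements differ from the printed Theorems~3--5 in two ways, and both
changes are forced. First, the printed statements omit ordinary non-bossiness,
although it is named in that paper's introduction and used in its proof. Without
it all three are false (Example~\ref{ex:bossy}). Restoring it costs no
generality: among the mechanisms that meet the printed hypotheses of Theorem~3,
the printed conclusion holds for \emph{exactly} the non-bossy ones, by
Theorem~\ref{thm:main}. Second, the local mechanisms in the Pareto-optimal case
need not be serial dictatorships, contrary to Theorem~5 (Example~\ref{ex:ttc}).

\section{Related Work and Discussion}
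The model, the axiom on more important types, and the decomposition theorem are
due to \citet{Sikdar21}, whose proof is the only earlier one we know. The theorem
has antecedents in voting. \citet{LeBreton99} decompose strategyproof rules under
separable preferences, \citet{Lang09} study sequential compositions of voting
rules, and \citet{Xia10} characterize by CR-nets the strategyproof rules
satisfying non-imposition on lexicographic domains. Voters all consume the same
outcome, so non-bossiness \citep{Satterthwaite81} is automatic in those settings.

We use two standard devices: moving what an agent receives to the top of her
report, and replacing reports one agent at a time. They appear in
\citet{Svensson99}, \citet{Papai00} and \citet{Mackin16}, and in Step~3 of the
proof of \citet{Sikdar21}. For recent uses in multi-type housing markets, see
\citet{Feng24} and \citet{Wang26}. What we add is the reformulation in
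Lemma~\ref{lem:loss} and its use to obtain all local mechanisms from one formula.
The proof of Theorem~\ref{thm:neutral} is Svensson's identical-preferences
argument for one type, carried over to bundles.

\section{Preliminaries}
Let $N=\{1,\dots,n\}$ be the agents and $D_1,\dots,D_p$ the types, each a set of
$n$ items. We number the types so that the importance order is
$O=[D_1\rhd\dots\rhd D_p]$.

\paragraph{Bundles and Allocations.}
A \emph{bundle} is a vector $x\in D_1\times\dots\times D_p$. An \emph{allocation}
is a tuple $X=(X_1,\dots,X_p)$ of bijections $X_i:N\to D_i$, and it gives agent
$j$ the bundle $X(j)=(X_1(j),\dots,X_p(j))$. The subscripts $<i$ and $\le i$
denote initial segments. A \emph{history} for type $i$ is an allocation
$A=(A_1,\dots,A_{i-1})$ of the earlier types. For $i=1$ it is empty.

\paragraph{$O$-legal Lexicographic Preferences.}
A \emph{ranking} is a strict linear order. A \emph{preference} $\succ$ specifies
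a ranking $\succ^u$ of $D_i$ for each $i$ and each
$u\in D_1\times\dots\times D_{i-1}$. These rankings are the tables of an
$O$-legal CP-net \citep{Boutilier04}. If bundles $x$ and $y$ first differ at type
$i$, then $x\succ y$ means $x_i\succ^{x_{<i}}y_i$. The preference is
\emph{separable} if it uses just one ranking for each type, and we then write it
as a list of $p$ rankings.

A \emph{profile} $P=(\succ_j)_{j\in N}$ lists a preference for each agent. Given
a history $A$ for type $i$, it induces the \emph{local profile}
$P^A=(\succ_j^{A(j)})_{j\in N}$ of rankings of $D_i$. Two profiles are
\emph{$j$-variants} if they agree for all agents other than $j$.

\paragraph{Sequential and Local Mechanisms.}
A \emph{mechanism} maps profiles to allocations. A \emph{local mechanism} is a
mechanism for a single type. One example is a \emph{serial dictatorship}, in
which the agents, in a fixed order, each pick their best remaining item. The
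\emph{sequential composition} of local mechanisms $g_1,\dots,g_p$ maps $P$ to the
allocation $X$ with $X_i=g_i(P^{X_{<i}})$ for all $i$.

\paragraph{Desirable Properties.}
The first three conditions below are required for every agent $j$ and all
$j$-variants $P,Q$, where $X=f(P)$, $Y=f(Q)$, and $\succ_j$ is $j$'s preference
in $P$. A mechanism $f$ is:
\begin{itemize}
\item \emph{strategyproof} (SP) if $X(j)=Y(j)$ or $X(j)\succ_j Y(j)$;
\item \emph{non-bossy} (NB) if $X(j)=Y(j)$ implies $X=Y$;
\item \emph{non-bossy of more important types} (NBI) if
\begin{equation}\label{eq:prefix}
X_{\le i}(j)=Y_{\le i}(j)\quad\Longrightarrow\quad X_{\le i}=Y_{\le i}
\end{equation}
for each $i$ such that all of $j$'s rankings of $D_1,\dots,D_{i-1}$ are the same
in $P$ and $Q$;
\item \emph{type-wise neutral} if it commutes with every renaming of the items
within each type;
\item \emph{Pareto-optimal} if $f(P)$ is never \emph{dominated}, that is, no
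other allocation is weakly preferred to it by every agent at $P$.
\end{itemize}
For a local mechanism, NB and NBI coincide.

\section{Strategyproofness of CR-nets}

\begin{dfn}[CR-net]
A mechanism $f$ is an \emph{$O$-legal CR-net} if there is a local mechanism $g_A$
on $D_i$, for each type $i$ and each history $A$ for that type, such that
\begin{equation}\label{eq:net}
f(P)_i=g_A(P^A)\qquad\text{whenever } f(P)_{<i}=A.
\end{equation}
\end{dfn}

\citet{Sikdar21} also record a graph showing which earlier types affect the
choice of $g_A$. The class of mechanisms is the same, since that graph may
contain every edge from an earlier type to a later one.

\begin{dfn}[First loss]
A mechanism $f$ has the \emph{first-loss property} if, whenever the outcomes
$X=f(P)$ and $Y=f(Q)$ of two $j$-variants differ, the least $i$ with
$X_i\ne Y_i$ satisfies
\begin{equation}\label{eq:loss}
X_i(j)\;\succ_j^{X_{<i}(j)}\;Y_i(j),
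\end{equation}
where $\succ_j$ is $j$'s preference in $P$.
\end{dfn}

\begin{example}\label{ex:sd}
A serial dictatorship has the first-loss property. An agent cannot affect the set
from which she picks, so she changes the outcome only by passing over her best
item in that set.
\end{example}

For each item $a$, fix once and for all a ranking $L_a$ of its type with $a$ on
top.

\begin{lem}\label{lem:loss}
A mechanism has the first-loss property if and only if it satisfies SP, NB and
NBI. In particular, a local mechanism has it if and only if it satisfies SP and
NB.
\end{lem}
\begin{proof}
By \eqref{eq:loss}, the bundle of $j$ first changes at the same type as the whole
allocation, and it changes for the worse. This gives SP, and it gives
\eqref{eq:prefix} for all $i$ and all $j$-variants, hence NB and NBI.

Conversely, assume the three axioms. Let $j$-variants $P,Q$ have outcomes $X,Y$
that first differ at type $i$, and put $x=X(j)$ and $y=Y(j)$. If $x_i\ne y_i$,
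then SP gives \eqref{eq:loss}. Suppose instead that $x_i=y_i$, so that
$x_{\le i}=y_{\le i}$. Keep the other reports fixed, and let $j$ report
$(L_{x_1},\dots,L_{x_p})$. Its top bundle is $x$, which $j$ can obtain by
reporting as in $P$. So she receives $x$ by SP, and the outcome is $X$ by NB.
Likewise, the report $(L_{y_1},\dots,L_{y_p})$ yields $Y$. These two reports
agree on the first $i$ types, so NBI gives $X_i=Y_i$, a contradiction.
\end{proof}

\begin{thm}\label{thm:main}
Under $O$-legal lexicographic preferences, a mechanism is strategyproof,
non-bossy, and non-bossy of more important types if and only if it is an
$O$-legal CR-net of strategyproof and non-bossy local mechanisms.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:loss}, we must show that $f$ has the first-loss property if and
only if it is a CR-net of local mechanisms that have it.

\smallskip\noindent$\Leftarrow$:
Let the outcomes of $j$-variants $P,Q$ first differ at type $i$, after the common
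history $A$. Their allocations of $D_i$ are $g_A(P^A)$ and $g_A(Q^A)$, and
$P^A,Q^A$ are $j$-variants. So the first-loss property of $g_A$ gives
\eqref{eq:loss}.

\smallskip\noindent$\Rightarrow$:
For a history $A$ for type $i$ and a local profile $R$ on $D_i$, let $[A,R]$ be
the separable profile in which each agent $j$ ranks the first $i$ types by
\[
L_{A_1(j)},\ \dots,\ L_{A_{i-1}(j)},\ R_j,
\]
and the later types in a fixed way. If $A$ occurs in some outcome of $f$, define
\[
g_A(R)=f([A,R])_i .
\]
Otherwise $g_A$ is never used, and we take it to be a serial dictatorship.

Let $f(P)_{<i}=A$, and turn $P$ into $[A,R]$ by switching one agent's report at a
time. Suppose that the outcome begins with $A$ just before $j$ switches, and that
her switch first changes it at type $h$. Apply \eqref{eq:loss} in both
directions. Given her items of the types before $h$, her old report strictly
prefers her old item of $D_h$ to her new one, and her new report strictly prefers
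the new item to the old one. This is impossible for $h<i$, because her new report
ranks the old item $A_h(j)$ first. Every switch therefore preserves $A$, and
\begin{equation}\label{eq:history}
f([A,R])_{<i}=A\qquad\text{for all }R.
\end{equation}
When $R=P^A$ it is also impossible for $h=i$, because both reports then rank
$D_i$ by $R_j$ given $A(j)$. Hence $f(P)_i=f([A,P^A])_i=g_A(P^A)$, which is
\eqref{eq:net}.

Finally, let $R,R'$ be $j$-variants with $g_A(R)\ne g_A(R')$. Then $[A,R]$ and
$[A,R']$ are $j$-variants, and by \eqref{eq:history} their outcomes first differ
at type $i$. Inequality \eqref{eq:loss} for this pair is the first-loss property
of $g_A$.
\end{proof}

One could also strengthen NBI by requiring \eqref{eq:prefix} for \emph{every}
misreport. This stronger axiom contains NB as the case $i=p$, and it follows from
the first-loss property. With that definition, Theorem~\ref{thm:main} gives
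Theorem~3 of \citet{Sikdar21} as worded.

We turn to the two companion characterizations, beginning with neutrality.

\begin{thm}\label{thm:neutral}
Under $O$-legal lexicographic preferences, a mechanism is strategyproof,
non-bossy and type-wise neutral if and only if it is a sequential composition of
serial dictatorships. Every such mechanism is also non-bossy of more important
types.
\end{thm}
\begin{proof}
$\Leftarrow$: Example~\ref{ex:sd}, Lemma~\ref{lem:loss} and
Theorem~\ref{thm:main} give SP, NB and NBI. Neutrality holds because picking a
best remaining item commutes with renaming.

\smallskip\noindent$\Rightarrow$:
Call a profile \emph{uniform} if all agents have the same separable preference.
Any two uniform profiles differ by a renaming within types. By neutrality, each
type $i$ therefore has an order $\sigma_i$ of the agents such that, at every
uniform profile, the $k$-th agent of $\sigma_i$ receives the $k$-th best item of
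$D_i$.

Given $P=(\succ_j)_{j\in N}$, run the serial dictatorships with orders
$\sigma_1,\dots,\sigma_p$ in sequence, and call the result $X$. Let $\succ_*$ be
the separable preference that ranks the items of each type in the order in which
they were picked, and let $U$ be its uniform profile. Then $f(U)=X$. Moreover,
$y\succ_j X(j)$ implies $y\succ_* X(j)$: at the first type $i$ where these
bundles differ, $j$ preferred $y_i$ to the item she picked, so $y_i$ had been
picked earlier.

Turn $U$ into $P$ one agent at a time, and suppose that the outcome is $X$ just
before $j$ switches. If she then received $y\ne X(j)$, SP would give both
$y\succ_j X(j)$ and $X(j)\succ_* y$, which we have just excluded. So she keeps
her bundle, and the outcome remains $X$ by NB. Thus $f(P)=X$.
\end{proof}

\begin{thm}\label{thm:pareto}
Under $O$-legal lexicographic preferences, a mechanism is strategyproof,
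non-bossy, non-bossy of more important types, and Pareto-optimal if and only if
it is an $O$-legal CR-net of strategyproof, non-bossy and Pareto-optimal local
mechanisms.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, only Pareto-optimality needs to be checked.

\smallskip\noindent$\Leftarrow$:
If $Y$ dominated $f(P)$ and first differed from it at type $i$, after the history
$A$, then $Y_i$ would dominate $g_A(P^A)$ at $P^A$.

\smallskip\noindent$\Rightarrow$:
Take the local mechanisms constructed for Theorem~\ref{thm:main}. The unused ones
are serial dictatorships. These are Pareto-optimal, because in any other
allocation the earliest picker whose item changes is worse off. Now let $A$ be a
history for type $i$ that occurs. If $B$ dominated $g_A(R)$ at $R$, then
replacing the $i$-th component of $f([A,R])$ by $B$ would give an allocation that
dominates $f([A,R])$ at $[A,R]$.
\end{proof}

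The local mechanisms in Theorem~\ref{thm:pareto} are described explicitly by the
work of \citet{Pycia17} and \citet{Bade20}.

\section{Necessity of the Corrections}

Neither form of non-bossiness can be dropped from Theorem~\ref{thm:main}. The
first example below meets the printed hypotheses of Theorems~3, 4 and~5 of
\citet{Sikdar21}, and fails all three conclusions.

\begin{example}[NB is needed]\label{ex:bossy}
Let $n=4$ and $p=2$. Allocate $D_1$ by serial dictatorship in the order
$(1,2,3,4)$. Then allocate $D_2$ by serial dictatorship, in the order $(1,2,3,4)$
if agents $1$ and $2$ report the same ranking of $D_1$, and in the order
$(1,2,4,3)$ otherwise.

At each profile the outcome is that of one of two sequential compositions of
serial dictatorships, so it is Pareto-optimal. Agents $1$ and $2$ get the same
bundles from both compositions, and agents $3$ and $4$ cannot affect which is
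used, so SP holds. Renaming items does not affect which is used either, so the
mechanism is type-wise neutral. NBI holds for $i=1$ because a serial dictatorship
is non-bossy. It holds for $i=2$ for the same reason, since a misreport that
keeps the ranking of $D_1$ keeps both the allocation of $D_1$ and the picking
order for $D_2$.

Now start from a uniform profile, and let agent $1$ swap her two worst items of
$D_1$. The allocation of $D_1$ and all rankings of $D_2$ stay the same, yet agents
$3$ and $4$ exchange their items of $D_2$. No CR-net can do this.
\end{example}

The original proof needs NB in Step~3, where its Lemma~1 is applied to the agents
in turn. That lemma preserves only the bundle of the agent who switches, whereas
the argument requires the whole allocation to be preserved.

\begin{example}[NBI is needed]\label{ex:nbi}
Let $n=3$ and $p=2$, and fix $a\in D_2$. The agents pick whole bundles from the
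remaining items. Agent $1$ picks first. Agent $2$ picks next if agent $1$ took
$a$, and agent $3$ does otherwise. No agent affects the set she picks from, and
her report matters only through her pick, so SP and NB hold. Starting from a
uniform profile, however, agent $1$ can make the other two exchange their items
of $D_1$ by changing only her ranking of $D_2$. Hence the mechanism is not an
$O$-legal CR-net.
\end{example}

\begin{example}[Serial dictatorships do not suffice in
Theorem~\ref{thm:pareto}]\label{ex:ttc}
Let $n=2$, and allocate each type $\{a_1,a_2\}$ by top trading cycles
\citep{Shapley74}: agent $k$ gets $a_k$ unless both agents prefer to swap. Either
both agents get their best item or they want the same one, so this rule is
Pareto-optimal. A misreport can only block a wanted swap or allow an unwanted
one, so it is SP. With two agents NB is automatic. The sequential composition
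therefore satisfies all the axioms of Theorem~\ref{thm:pareto}. But agent $1$
wins when both want $a_1$, and agent $2$ wins when both want $a_2$, so $D_1$ is
not allocated by a serial dictatorship.
\end{example}

The original proof of Theorem~5 appeals at this point to \citet{Papai01}, whose
result concerns a different model, in which an agent may receive any number of
items.

\section{Conclusion and Future Work}
Under $O$-legal lexicographic preferences, strategyproofness and the two forms of
non-bossiness amount to the first-loss property. The CR-net decomposition follows
from that property by a single pass through the agents. Example~\ref{ex:nbi}
shows that strategyproofness and ordinary non-bossiness alone admit further
mechanisms, and Theorem~\ref{thm:neutral} shows that none of these further
mechanisms is type-wise neutral. We leave their description open.

\end{document}
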